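# Edgeworth expansions of all orders for the ψ-MRC estimator and its Studentized version under smooth feature densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Niemiro and Rejchel (Stat Papers 50:887–893, 2009) proved asymptotic normality of minimizers of convex U-processes, in particular of the rank correlation estimator based on the pairwise hinge loss. We refine their theorem to an Edgeworth expansion of arbitrary order. Suppose that the dimension is fixed, the features have smooth and rapidly decreasing conditional densities, and the risk has a positive definite Hessian at its minimum. Then the expansion holds in total variation, both for the estimator and for its Studentized version, although the criterion is piecewise linear. No Cramér condition is imposed. Consequently, Wald confidence regions have coverage error $O(1/n)$. The proofs go through an expansion over convex sets for general convex U-processes, which holds under moment, smoothness and Cramér-type assumptions.

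**Keywords** Ranking · Convex minimization · U-statistics · Edgeworth expansion · Studentization · Monge–Ampère measure

## 1 Introduction

### 1.1 The problem of ranking and the ψ-MRC estimator

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a random vector $Z=(X,Y)$ in $\mathbb R^d\times\mathbb R$. A linear ranking rule uses the scores $\theta^TX_i$ to guess the order of the responses $Y_i$. The maximum rank correlation (MRC) estimator of Han (1987) maximizes the number of correctly ordered pairs. It is asymptotically normal (Sherman 1993), but hard to compute. Convex substitutes were studied by Bobrowski (2007) and Clémençon et al. (2008). We consider the ψ-MRC estimator $\theta_n$, which minimizes

$$\Psi_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb I(Y_i>Y_j)\,\psi(\theta^TX_{ij}),\qquad X_{ij}=X_i-X_j,\quad \psi(t)=(1-t)_+ .$$

Its target is the minimizer $\theta_0$ of $\Psi=\mathbb E\Psi_n$. Niemiro and Rejchel (2009, Theorem 2) showed that

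$$\xi_n:=\sqrt n(\theta_n-\theta_0)\longrightarrow_d\mathcal N(0,\Sigma),\qquad \Sigma=H^{-1}GH^{-1},\tag{1}$$

where $H$ is the Hessian of the risk and $G$ is the asymptotic covariance of the sample subgradient. Their theorem covers every convex U-process of order two with square integrable subgradients and positive definite $H$.

Bose (1998) obtained Bahadur representations for such minimizers. More recently, Brunel (2025) allowed constraints and Ferger (2025) described non-normal limits in dimension one. For discontinuous rank criteria, Subbotin (2008) bounded the error of the normal approximation and Fan et al. (2020) let the dimension grow.

### 1.2 The accuracy of the normal approximation

Berry–Esseen bounds for multivariate nonlinear statistics are given by Shao and Zhang (2022) and Cai et al. (2026). To get below the order $n^{-1/2}$ one needs an Edgeworth expansion, and for $\theta_n$ there are three obstacles.

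First, the subgradient of $\Psi_n$ is a step function, so the Taylor expansions of Bhattacharya and Ghosh (1978) are unavailable. In dimension one, monotonicity reduces the problem to a test statistic; see Reiss (1976) for quantiles and Albers et al. (1976) for rank procedures. In higher dimensions the closest results concern quantile regression. De Angelis et al. (1993) gave an Edgeworth approximation for $L_1$ regression. Portnoy (2012) approximated the density of regression quantiles with relative error $n^{-1/2}(\log n)^{3/2}$. Horowitz (1998) obtained refinements after smoothing the criterion.

Second, the subgradient is a U-statistic. Cramér's condition on the linear part of such a statistic gives an expansion with remainder $O(1/n)$, but in general not $o(1/n)$ (Bentkus et al. 1997). Conditions for the remainder $o(1/n)$ were found by Callaert et al. (1980), Bickel et al. (1986) and Bloznelis and Götze (2022).

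Third, $H$ involves a density, which must be estimated before (1) can be used. For quantiles, the usual difference quotient gives a two-sided coverage error of order $n^{-2/3}$ with the best order of bandwidth (Hall and Sheather 1988; Portnoy 2012).

We obtain expansions of every order in spite of these obstacles. Theorem 1 treats general convex U-processes under assumptions (A1)–(A4) below. For the ψ-MRC estimator we deduce these assumptions from $H>0$ and one condition, (B), on the smoothness and decay of the densities of $X$ given $Y$. Theorem 2 then gives the expansion in total variation. Theorem 3 does the same for the Studentized estimator, and yields confidence regions with coverage error $O(1/n)$. Our hypotheses are stronger than those needed for (1), and $d$ is fixed throughout. We know of no published expansion of arbitrary order for a multivariate minimizer of a non-differentiable pairwise criterion.

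Several ideas are borrowed. Exact density formulas go back to Koenker and Bassett (1978) for regression quantiles, and to Skovgaard (1990) and Almudevar et al. (2000) for M-estimators. Lemma 1 is a counterpart for non-smooth convex U-processes. A tiny smooth perturbation of the subgradient was used by Portnoy (2012). Splitting off a regular component of the distribution is a standard device; see Bally and Caramellino (2016). Boos (1985) used equivariance to regularize the density of a statistic. Frees (1994) showed that densities of functions of several observations can be estimated at rate $n^{-1/2}$.

## 2 Edgeworth expansions for convex U-processes

Let $Z_1,Z_2,\dots$ be i.i.d. random vectors. Let $f(\theta,z_1,\dots,z_m)$ be measurable, symmetric in the $z_i$ and convex in $\theta\in\mathbb R^d$, and let $g$ be a measurable symmetric selection of its subgradient. For an $m$-element set $e\subset[n]=\{1,\dots,n\}$, write $f_e(\theta)$ and $g_e(\theta)$ for their values at $(Z_i)_{i\in e}$. With $N=\binom nm$, put

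$$Q(\theta)=\mathbb Ef_e(\theta),\qquad Q_n=\frac1N\sum_e f_e,\qquad U_n=\frac1N\sum_e g_e,$$

$$A_\theta(z)=m\big[\mathbb Eg(\theta,z,Z_2,\dots,Z_m)-DQ(\theta)\big],\qquad G(\theta)=\mathbb EA_\theta(Z_1)A_\theta(Z_1)^T.$$

Let $\theta_0$ minimize $Q$, and let $\theta_n$ be any measurable minimizer of $Q_n$, defined arbitrarily if none exists. Put $B_n=\{\theta:|\theta-\theta_0|<n^{-1/4}\}$. We call a quantity *negligible* if it is $O(n^{-M})$ for every $M$. For $z=(z_1,\dots,z_k)$, the symbol $\mathbb E_z$ denotes expectation with $Z_1,\dots,Z_k$ frozen at $z$.

We assume the following on an open ball $B$ centred at $\theta_0$.

**(A1)** For $\theta\in B$, all moments of $g_e(\theta)$ are finite. The functions $Q$ and $G(\cdot)$ are $C^\infty$ on $B$. The matrices $H=D^2Q(\theta_0)$ and $G=G(\theta_0)$ are positive definite.

**(A2)** For almost every $(z_1,\dots,z_{m-1})$ the following holds: for each $\theta\in B$, the function $f(\cdot,z_1,\dots,z_{m-1},Z_m)$ is almost surely differentiable at $\theta$.

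**(A3)** For each $n\ge m$ and each multi-index $\alpha$, the signed measure $S\mapsto\mathbb E\int_{\partial Q_n(S)}u^\alpha\,du$ has a $C^\infty$ density on $B$. Here $\partial Q_n(S)$ is the union of the subdifferentials $\partial Q_n(\theta)$, $\theta\in S$.

**(A4)** For each $k\ge0$ and $\varepsilon,K>0$, the quantity $\mathbb E_z\exp(i\sqrt n\,t^TU_n(\theta))$ is negligible, uniformly in $z$, $\theta\in B_n$ and $n^\varepsilon\le|t|\le n^K$.

Assumption (A3) concerns expectations only and requires no uniformity in $n$. For $d=1$ and $\alpha=0$, the density in question is $Q''$. For smooth $f$ it is $\mathbb E[(DQ_n)^\alpha\det D^2Q_n]$.

Define $\xi_n$ and $\Sigma$ as in (1), and let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$.

**Theorem 1** *Under (A1)–(A4) there are polynomials $p_1,p_2,\dots$, with $p_j(-\xi)=(-1)^jp_j(\xi)$, such that for every $J\ge0$*

$$\mathbb P(\xi_n\in S)=\int_S\Big(1+\sum_{j=1}^Jn^{-j/2}p_j(\xi)\Big)\varphi_\Sigma(\xi)\,d\xi+O(n^{-(J+1)/2}),\tag{2}$$

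*uniformly over convex Borel sets $S\subset\mathbb R^d$.*

We need three lemmas. Shrink $B$ so that $G(\theta)\ge cI$ and $|DQ(\theta)|\ge c|\theta-\theta_0|$ on $B$. We may also suppose that the Lipschitz constant $L_e$ of $f_e$ on a slightly larger ball has all moments. Indeed, by convexity it is controlled by the values of $f_e-f_e(\theta_0)$ at the corners of a surrounding cube. The symbol $\beta(z)$ stands for a function, independent of $n$, such that $\beta(Z_1,\dots,Z_k)$ has all moments. Like the constants $c,C>0$, it may change from line to line.

If $F$ is a finite convex function, then for almost every $u$ the function $F(\theta)-u^T\theta$ has at most one minimizer $\theta_F(u)$. This is because the conjugate of $F$ is differentiable almost everywhere on its domain. Let $\Lambda_F$ be the image of Lebesgue measure on $\partial F(B)$ under $u\mapsto(\theta_F(u),u)$. Its first marginal is the Monge–Ampère measure of $F$.

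For given $k$, $\theta$ and $v\in\mathbb R^d$, put

$$V_n=\sqrt n\Big[\frac1N\Big(v+\sum_{e\subset[n],\ e\not\subset[k]}g_e(\theta)\Big)-DQ(\theta)\Big].$$

**Lemma 1** *There are finite measures $\nu_k(d\theta,dv,dz)$, $m\le k\le md$, which integrate every $\beta(z)$, are carried by a set $\{|v|\le\beta(z)\}$, and satisfy*

$$\mathbb E\int\Phi(\theta,u)\,d\Lambda_{Q_n}=\sum_{k=m}^{md}\binom nkN^{-d}\int\mathbb E_z\Phi\big(\theta,DQ(\theta)+V_n/\sqrt n\big)\,d\nu_k\tag{3}$$

*for all $n\ge m$. Here $\Phi\ge0$ is measurable and may also depend, symmetrically, on $Z_1,\dots,Z_n$. Assumptions (A3) and (A4) are not needed.*

*Proof* Let the superscript $\epsilon$ denote convolution in $\theta$ with a smooth probability density supported in a ball of radius $\epsilon$, where $\epsilon\to0$ along a sequence. For convex $F$ and $\Phi\in C_c(B\times\mathbb R^d)$, the area formula gives

$$\int\Phi\,d\Lambda_{F^\epsilon}=\int\Phi(\theta,DF^\epsilon(\theta))\det D^2F^\epsilon(\theta)\,d\theta.$$

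The left side tends to $\int\Phi\,d\Lambda_F$ by dominated convergence in $u$. Indeed, if $F-u^T\theta$ has a unique minimizer, the minimizers of $F^\epsilon-u^T\theta$ eventually exist and converge to it. If it has none, they leave every compact set.

For a finite set $T$ of indices let $F_T=\sum_{e\subset T}f_e$. Expand $\det\sum_{e\subset T}D^2f^\epsilon_e$ into mixed discriminants, indexed by $d$-tuples $(e_1,\dots,e_d)$. These are nonnegative, since the matrices are positive semidefinite. Let $w_I^\epsilon(\theta)$ be the sum of those with $e_1\cup\dots\cup e_d=I$. It depends only on $(Z_i)_{i\in I}$ and vanishes unless $m\le|I|\le md$. Let $\Lambda^{I,\epsilon}$ be the image of $w_I^\epsilon\,d\theta$ under $\theta\mapsto(\theta,DF_I^\epsilon(\theta))$. Then

$$\int\Phi\,d\Lambda_{F_T^\epsilon}=\sum_{I\subset T}\int\Phi\Big(\theta,\ v+\sum_{e\subset T,\ e\not\subset I}Df_e^\epsilon(\theta)\Big)\Lambda^{I,\epsilon}(d\theta,dv).\tag{4}$$

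We show by induction on $|T|$ that $\Lambda^{T,\epsilon}$ almost surely has a vague limit $\Lambda^T$, and that (4) holds in the limit with $g_e$ in place of $Df_e^\epsilon$.

Take $I\subsetneq T$ and $e\not\subset I$. Choose $j\in e\setminus I$ and condition on all observations except $Z_j$. This fixes $\Lambda^I$. By (A2) and Fubini's theorem, almost surely $f_e$ is differentiable at $\Lambda^I$-almost every $\theta$. At such a point, $Df^\epsilon_e(\theta^\epsilon)\to g_e(\theta)$ whenever $\theta^\epsilon\to\theta$ (Rockafellar 1970, Theorem 24.5). The integrands in (4) are uniformly bounded and supported in a common compact set. The extended continuous mapping theorem therefore gives the required limit of each term with $I\ne T$. The left side converges as well. Hence so does the remaining term $\int\Phi\,d\Lambda^{T,\epsilon}$, which completes the induction.

The limit of (4) is an identity between random measures, so it extends to measurable $\Phi$ depending on the sample. Let $\nu_k$ be $\Lambda^{[k]}(d\theta,dv)$ times the law of $(Z_1,\dots,Z_k)$. Take $T=[n]$, divide the second coordinate by $N$ and take expectations to obtain (3). Finally, with $L=\sum_{e\subset[k]}L_e$, the measure $\Lambda^{[k]}$ is carried by $\{|v|\le L\}$, and its mass is at most the volume of $\partial F_{[k]}(B)$, hence at most $CL^d$. □

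The factors $\binom nkN^{-d}$ in (3) are bounded rational functions of $n$.

For Studentization we need a weighted form of Theorem 1. A *weight* is a symmetric kernel $\omega(\theta,\lambda,z_1,\dots,z_r)$, $\theta\in B$, $0<\lambda\le1$, whose absolute value is bounded by a function of $z_1,\dots,z_r$ with all moments. Let $W_n=W_n(\theta,\lambda)$ be the corresponding U-statistic. We call the weight *admissible* if, for every $n\ge\max(m,r)$ and $\alpha$, the signed measure

$$S\mapsto\mathbb E\int_{S\times\mathbb R^d}u^\alpha W_n(\theta,\lambda)\,d\Lambda_{Q_n}$$

has a density which, for small $\lambda>0$, agrees with a $C^\infty$ function of $(\theta,\lambda)\in B\times[0,\lambda_0]$. The number $\lambda_0>0$ may depend on $n$ and $\alpha$. Thus (A3) says that $\omega\equiv1$ is admissible.

**Lemma 2** *Fix $k$ and a weight. There are polynomials $R_j(y)$, of degrees bounded independently of $(\theta,\lambda,v,z)$, whose coefficients are measurable functions of $(\theta,\lambda,v,z)$ bounded by $\beta(z)$, such that for all $\alpha$ and $J$*

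$$\mathbb E_z\big[W_nV_n^\alpha e^{it^TV_n}\big]=\sum_{j=0}^Jn^{-j/2}\int y^\alpha e^{it^Ty}R_j(y)\varphi_{G(\theta)}(y)\,dy+O\Big(\frac{\beta(z)(1+|t|)^C}{n^{(J+1)/2}}\Big),$$

*uniformly in $\theta\in B$, $\lambda$, $|v|\le\beta(z)$ and $|t|\le n^{1/8}$.*

*Proof* Write $V_n=n^{-1/2}\sum_{i>k}A_\theta(Z_i)+V_n'$. Only $O(n^{m-1})$ sets $e$ meet $[k]$. The others form a U-statistic in $n-k$ observations, which differs from its projection by $O(1/n)$ in every $L^q$ (Serfling 1980, Sect. 5.3.2). Hence $(\mathbb E_z|V_n'|^q)^{1/q}\le\beta(z)n^{-1/2}$. Within the stated error, we may therefore replace $e^{it^TV'_n}$ by its Taylor polynomial of degree $J$.

Multiply out $W_nV_n^\alpha(t^TV_n')^q$ for $q\le J$, and group the terms by the pattern of their indices. This gives a fixed finite number of expressions

$$\rho(\sqrt n)\;t^\gamma\;\big(\mathbb Ee^{it^TA_\theta(Z_1)/\sqrt n}\big)^{n-k-l}\;\mathbb E_z\Big[\Pi\exp\Big(\frac{i}{\sqrt n}\sum_{j=k+1}^{k+l}t^TA_\theta(Z_j)\Big)\Big].$$

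Here $\rho$ is a rational function. The variable $\Pi$ is a product of one value of $\omega$ and of coordinates of $v$, $DQ$, $g_e$ and $A_\theta$, and involves only the first $k+l$ observations.

By Taylor's formula, the last factor has an expansion of any length in powers of $n^{-1/2}$, with coefficients polynomial in $t$. The logarithm of the preceding factor is $-t^TG(\theta)t/2+O((1+|t|)^3/\sqrt n)$. Its remainder is bounded for $|t|\le n^{1/8}$ and can be expanded to any order in the same way. Multiplying, we obtain an expansion with the stated error whose terms are polynomials in $t$ times $e^{-t^TG(\theta)t/2}$.

Positive powers of $\sqrt n$ cancel, because for fixed arguments the left side is bounded in $n$. The coefficients do not depend on $J$, by uniqueness of asymptotic expansions. Define $R_j$ by Fourier inversion from the case $\alpha=0$. The left side for general $\alpha$ is $(-i\partial_t)^\alpha$ of that for $\alpha=0$. All the expansions are locally uniform in $t$, so their coefficients are related in the same way. □

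We now perturb the criterion. Let $\kappa$ be a smooth probability density which is positive exactly on the open unit ball, and let $\kappa_\rho(u)=\rho^{-d}\kappa(u/\rho)$. Put $\eta=n^{-K}$, where $K\ge2$. Draw $u$ from $\kappa_\eta$, independently of the sample, and let $\tilde\theta_n$ minimize $Q_n(\theta)-u^T\theta$. If there is no minimizer, place $\tilde\theta_n$ outside $B$. Then

$$\mathbb E\big[\Phi(\tilde\theta_n)\mathbb I(\tilde\theta_n\in B)\big]=\mathbb E\int\Phi(\theta)\kappa_\eta(u)\,d\Lambda_{Q_n}.\tag{5}$$

With $\hat\kappa(t)=\int e^{-it^Tu}\kappa(u)\,du$, Fourier inversion gives, for $a\in\mathbb R^d$,

$$\mathbb E_z\big[W_n\kappa_\rho(a+V_n/\sqrt n)\big]=\frac{n^{d/2}}{(2\pi)^d}\int\hat\kappa(\sqrt n\rho t)\,e^{i\sqrt n\,t^Ta}\,\mathbb E_z\big[W_ne^{it^TV_n}\big]\,dt.\tag{6}$$

For $\theta\in B_n$ and $\rho\in\{\eta,4\eta\}$, the region $|t|\ge n^\varepsilon$ contributes to (6) at most $\beta(z)$ times a negligible quantity. For $|t|>n^{K+1}$ this follows from the rapid decay of $\hat\kappa$. For smaller $|t|$, freeze also the arguments of each summand of $W_n$ and use (A4), noting that $V_n-\sqrt nU_n(\theta)$ is constant under $\mathbb E_z$.

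**Lemma 3** *Let $\Theta_n$ be the set of all minimizers of $Q_n(\theta)-u^T\theta$, $|u|\le\eta$. Outside an event of negligible probability, each of these functions attains its minimum and $\Theta_n\subset B_n$. For every $M$ and all sufficiently large $K$,*

$$\mathbb P(\operatorname{diam}\Theta_n>n^{-M})=O(n^{-M}).$$

*Proof* For $\theta\in\partial B_n$, the U-statistic $Q_n(\theta)-Q_n(\theta_0)$ has mean at least $cn^{-1/2}$. Its deviation from the mean is $O(n^{-3/4})$ in every $L^q$ (Serfling 1980, Sect. 5.2.2). The Lipschitz constant of $Q_n$ on $B$ exceeds $n$ with negligible probability. Apply Markov's inequality on an $n^{-2}$-net. We find an event $\mathcal E_n$, with negligible complement, on which $Q_n-Q_n(\theta_0)\ge cn^{-1/2}$ on all of $\partial B_n$. Convexity gives the first assertion, even for $|u|\le2\eta$.

For the second we use the parametrization of Minty (1962). Let $\pi(w)$ minimize $Q_n(\theta)+|\theta-w|^2/2$. Both $\pi(w)$ and $w-\pi(w)$ are 1-Lipschitz in $w$, and $u\in\partial Q_n(\theta)$ if and only if $\pi(\theta+u)=\theta$. Put $\mathcal W_\rho=\{w:|w-\pi(w)|\le\rho\}$, so that $\Theta_n=\pi(\mathcal W_\eta)$.

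On $\mathcal E_n$ the set $\mathcal W_\eta$ is compact, and $w\mapsto w-\pi(w)$ maps it continuously onto a ball with convex fibres. Hence $\mathcal W_\eta$ is connected. Its $\eta$-neighbourhood lies in $\mathcal W_{2\eta}$. Slicing perpendicularly to a diameter of $\mathcal W_\eta$, we get

$$\operatorname{vol}\mathcal W_{2\eta}\ge c\eta^{d-1}\operatorname{diam}\mathcal W_\eta\ge c\eta^{d-1}\operatorname{diam}\Theta_n .$$

On the other hand, with $Q_n^+=Q_n+|\theta|^2/2$,

$$\mathbb E\big[\mathbb I(\mathcal E_n)\operatorname{vol}\mathcal W_{2\eta}\big]\le C\eta^d\,\mathbb E\int_{B_n\times\mathbb R^d}\kappa_{4\eta}(w-\theta)\,\Lambda_{Q_n^+}(d\theta,dw)\le C\eta^dn^{3d/2}.$$

The last step uses Lemma 1 for the kernel $f+|\theta|^2/2$, which changes $V_n$ only by a constant, and then (6) with $\omega\equiv1$ and $\varepsilon=1$. Thus $\mathbb E[\mathbb I(\mathcal E_n)\operatorname{diam}\Theta_n]\le Cn^{3d/2-K}$, and Markov's inequality finishes the proof. □

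**Proposition 1** *Assume (A1)–(A4). For every admissible weight there are polynomials $p^\omega_0,p^\omega_1,\dots$ such that, for every $J$ and all sufficiently large $K$,*

$$\mathbb E\Big[W_n(\tilde\theta_n,n^{-1/2})\,\mathbb I\big(\tilde\theta_n\in B_n,\ \sqrt n(\tilde\theta_n-\theta_0)\in S\big)\Big]=\sum_{j=0}^Jn^{-j/2}\int_Sp_j^\omega\varphi_\Sigma+O(n^{-(J+1)/2})$$

*uniformly over Borel sets $S$. If $\omega\equiv1$, then $p_0^\omega=1$ and $p_j^\omega$ has the parity of $j$.*

*Proof* By (A3) and (3) with $n=k$, the $\theta$-marginal of $\nu_k$ is absolutely continuous. Write $\nu_k=\nu_{k,\theta}(dv,dz)\,d\theta$. For almost every $\theta$, define polynomials $P_j(\theta,\lambda,\cdot)$ by the identity of formal series in $n^{-1/2}$

$$\sum_jn^{-j/2}P_j(\theta,\lambda,y)=\sum_k\binom nkN^{-d}\sum_jn^{-j/2}\int R_j(y)\,d\nu_{k,\theta}.$$

Put $J'=J+d+1$ and combine (5), (3) and (6). On $|t|\le n^\varepsilon$, with $\varepsilon$ small, apply Lemma 2 to order $J'$. For $K\ge J'+2$ we may replace $\hat\kappa$ by 1 there. The resulting Gaussian terms have negligible integrals over $|t|>n^\varepsilon$. So the total error in (6) is $O(\beta(z)n^{(d-J')/2})$. Consequently, up to an error $O(n^{-(J+1)/2})$ in $L^1(B_n)$, the weighted density of $\tilde\theta_n$ is

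$$n^{d/2}\sum_{j=0}^{J'}n^{-j/2}P_j\big(\theta,\lambda,-\sqrt nDQ(\theta)\big)\,\varphi_{G(\theta)}\big(\sqrt nDQ(\theta)\big).\tag{7}$$

Next we show that the coefficients of $P_j$ are smooth in $(\theta,\lambda)$, although those of $R_j$ need not be. Consider

$$M_{n,\alpha}(\theta,\lambda)=\sum_k\binom nkN^{-d}\int\mathbb E_z[W_nV_n^\alpha]\,d\nu_{k,\theta}.$$

By (3), this is the density of the $\theta$-marginal of $\mathbb E[W_n\,(\sqrt n(u-DQ(\theta)))^\alpha\Lambda_{Q_n}]$. By admissibility, it has a smooth version for each fixed $n$. Counting patterns of indices shows that

$$n^{-|\alpha|/2}N^{d+|\alpha|}\binom nrM_{n,\alpha}(\theta,\lambda)\tag{8}$$

is, for $n\ge md+r$, a polynomial in $n$ of degree at most $md+m|\alpha|+r$. Interpolation at finitely many $n$ shows that its coefficients are smooth on some $B\times[0,\lambda_0]$. Hence so is the coefficient of $n^{-j/2}$ in the expansion of $M_{n,\alpha}$. By Lemma 2 at $t=0$, that coefficient equals $\int y^\alpha P_j\varphi_{G(\theta)}\,dy$ for almost every $\theta$. The degree of $P_j$ is bounded, and the Gram matrix of finitely many monomials under $\varphi_{G(\theta)}$ is smooth and invertible. Thus $P_j$ has a version with smooth coefficients.

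Put $\delta=\lambda=n^{-1/2}$ and $\theta=\theta_0+\delta\xi$. As a density in $\xi$, (7) becomes

$$\sum_{j\le J'}\delta^jP_j(\theta_0+\delta\xi,\delta,-y)\,\varphi_{G(\theta_0+\delta\xi)}(y),\qquad y=\int_0^1D^2Q(\theta_0+a\delta\xi)\,\xi\,da.\tag{9}$$

For $|\xi|\le n^{1/4}$ and $0\le\delta\le n^{-1/2}$ we have $|y|\ge c|\xi|$. Each $\delta$-derivative of (9) is therefore bounded by $C(1+|\xi|)^Ce^{-c|\xi|^2}$. At $\delta=0$ it is a polynomial times $\varphi_G(H\xi)=\varphi_\Sigma(\xi)/\det H$. Taylor's formula in $\delta$ gives the expansion.

Let $\omega\equiv1$. Then $R_0=1$, so $p_0^\omega$ is constant, and it equals 1 by Lemma 3. By (8), $\int y^\alpha P_j\varphi_{G(\theta)}=0$ unless $j-|\alpha|$ is even, so $P_j$ has the parity of $j$. As $P_j$ is now free of $\lambda$, expression (9) is invariant under $(\delta,\xi)\mapsto(-\delta,-\xi)$. This gives the parity of $p_j^\omega$. □

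*Proof (of Theorem 1)* By Proposition 1 and Lemma 3, (2) holds for $\sqrt n(\tilde\theta_n-\theta_0)$, uniformly over Borel sets. For large $K$, this vector is within $n^{-J-1}$ of $\xi_n$ with probability $1-O(n^{-J-1})$. The integral of $|p_j|\varphi_\Sigma$ over the $\rho$-neighbourhood of the boundary of a convex set is $O(\rho)$, uniformly in the set (Bhattacharya and Ranga Rao 1976, Sect. 3). The theorem follows. □

## 3 Total variation and Studentization

We return to the ψ-MRC estimator. Here $m=2$, and after symmetrization we can take $g(\theta,z,z')=\frac12(x'-x)\sigma_\theta(z,z')$, where

$$\sigma_\theta(z,z')=\mathbb I\big(y>y',\ \theta^T(x-x')<1\big)-\mathbb I\big(y'>y,\ \theta^T(x'-x)<1\big).$$

The law $\mu$ of $Y$ is arbitrary, so ties are allowed. We assume:

**(B)** Given $Y=y$, the vector $X$ has a density $p(\cdot,y)$ of class $C^\infty$, and for all $r$ and $\alpha$

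$$\int\sup_x\,(1+|x|)^r|\partial_x^\alpha p(x,y)|\,\mu(dy)<\infty.$$

This holds if $X$ is the sum of a vector $X'$ with all moments and a nondegenerate Gaussian noise independent of $(X',Y)$. It also holds if $Y$ is a measurable function of $\vartheta^TX+\epsilon$, where $X$ and $\epsilon$ are independent and have Schwartz densities. The densities are allowed to vanish.

**Theorem 2** *Assume (B), and let the Hessian $H$ of $\Psi$ at its minimizer $\theta_0$ be positive definite. Then $G$ is positive definite, and the ψ-MRC estimator exists and is unique outside an event of negligible probability. For every $J$, expansion (2) holds uniformly over all Borel sets $S$.*

To Studentize, fix $b_0>0$, put $b=b_0n^{-1/2}$ and define

$$\hat H(\theta)=\frac1{2b\,n(n-1)}\sum_{i\ne j}X_{ij}X_{ij}^T\,\mathbb I\big(Y_i>Y_j,\ 1-b\le\theta^TX_{ij}<1+b\big),$$

$$\hat G(\theta)=\frac1n\sum_i\hat A_i\hat A_i^T,\qquad \hat A_i=\frac1{n-1}\sum_{j\ne i}X_{ji}\,\sigma_\theta(Z_i,Z_j).$$

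Let $\hat\Sigma$ be $\hat H^{-1}\hat G\hat H^{-1}$ evaluated at $\theta_n$. For a fixed $l\times d$ matrix $R$ of rank $l$, let

$$T_n=\sqrt n\,(R\hat\Sigma R^T)^{-1/2}R(\theta_n-\theta_0),$$

with $T_n=0$ if an inverse does not exist.

**Theorem 3** *Under the assumptions of Theorem 2 there are polynomials $q_1,q_2,\dots$ on $\mathbb R^l$, independent of $n$ and with $q_1$ odd, such that for every $J\ge0$*

$$\mathbb P(T_n\in S)=\int_S\Big(1+\sum_{j=1}^Jn^{-j/2}q_j\Big)\varphi_I+O(n^{-(J+1)/2}),$$

*uniformly over Borel sets $S\subset\mathbb R^l$.*

An odd function integrates to zero over a centred ball, so the case $J=1$ gives the following.

**Corollary 1** *Under the assumptions of Theorem 2, the Wald region for $R\theta_0$ defined by $|T_n|^2\le\chi^2_{l,1-\alpha}$ has coverage probability $1-\alpha+O(1/n)$.*

The assumptions of Theorem 2 are in force from now on. Since $\psi(t)=1-t+(t-1)_+$, the function $\Psi$ is affine up to $O(|\theta|^3)$ near the origin. Hence $H>0$ forces $\theta_0\ne0$. For $\theta$ near $\theta_0$, the matrix

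$$L_\theta=I+\theta_0(\theta-\theta_0)^T/|\theta_0|^2$$

is invertible and satisfies $\theta^Tx=\theta_0^TL_\theta x$. The substitution $x\mapsto L_\theta^{-1}x$ moves $\theta$ from the indicators to the densities. So $\Psi$ and $G(\cdot)$ are $C^\infty$ on a small ball $B$.

If $\varrho$ denotes the Schwartz density of $X_{12}$ on the event $Y_1>Y_2$, and $\delta_0$ is the Dirac function, then

$$D^2\Psi(\theta)=\int xx^T\delta_0(\theta^Tx-1)\varrho(x)\,dx.\tag{10}$$

This is the formula of Niemiro and Rejchel (2009). The substitution $x'=x+L_\theta^{-1}x''$ likewise shows that

$$a_\theta(x,y)=\mathbb E\,(X-x)\sigma_\theta((x,y),Z),\qquad w_\theta(x,y)=\mathbb E\,\sigma_\theta((x,y),Z)$$

are smooth in $(\theta,x)$. Their derivatives grow at most polynomially in $x$, uniformly in $y$. Assumption (A2) holds because $\theta^TX$ has no atoms. It remains to check (A3), (A4) and $G>0$.

**Lemma 4** *Take a product of a polynomial in $x_1,\dots,x_r$ and finitely many indicators of the forms $\mathbb I(y_i>y_j)$ and $\mathbb I(\theta^T(x_i-x_j)<1+c\lambda)$, where each $c$ is a real constant. Its symmetrization is an admissible weight. In particular, (A3) holds.*

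*Proof* Fix $n$ and restrict attention to one weak ordering of $Y_1,\dots,Y_n$. On this event $(X_1,\dots,X_n)$ has a Schwartz density, by (B). Call $e=(i,j)$ an *edge* if $Y_i>Y_j$, and call it *active* at $\theta$ if $\theta^TX_e=1$. A *vertex* is a point $\theta$ at which the active vectors $X_e$ span $\mathbb R^d$. The subdifferentials at all other points form finitely many null sets. Hence $\Lambda_{\Psi_n}$ is the sum, over the vertices $\theta\in B$, of Lebesgue measure on $\{\theta\}\times\partial\Psi_n(\theta)$.

Each vertex has the form $\theta_F=X_F^{-1}\mathbf 1$. Here $F$ is a forest with $d$ edges, and $X_F$ is the almost surely invertible matrix with rows $X_e^T$, $e\in F$. If an edge $e$ joins two points of one tree of $F$, then $X_e$ is a fixed integer combination of these rows, and $\theta_F^TX_e$ is a fixed integer. Otherwise $(X_F,X_e)$ has a density, and $e$ is almost surely inactive at $\theta_F$. Thus the active set at $\theta_F$ is almost surely nonrandom, and so is the number of forests representing this vertex.

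It follows that $\partial\Psi_n(\theta_F)$ is the image of a fixed polytope under $X_F^T$, shifted by a vector which is linear in the data once the signs of all $\theta_F^TX_e-1$ are known. Therefore $W_n\int_{\partial\Psi_n(\theta_F)}u^\alpha du$ equals $|\det X_F|$ times a polynomial in the data. Which polynomial occurs is determined by finitely many inequalities $\theta_F^TX_{ij}<1+c\lambda$.

We may suppose that the first coordinate $\theta_1$ does not vanish on $B$. Take the entries of $X_F$ as part of a linear coordinate system for the data, and replace the first column of $X_F$ by $\theta=\theta_F$. The Jacobian is $|\det X_F|/|\theta_1|^d$. In other words, the density in $\theta$ is obtained by integrating against $|\det X_F|\,\delta_0(X_F\theta-\mathbf 1)$. The two determinants multiply to a polynomial.

Now apply the substitution $x_i\mapsto L_\theta^{-1}x_i$ to all observations. The density becomes a finite sum of integrals $\int_{\mathcal P(\lambda)}\Phi(\theta,x)\,dx$ over subsets of the fixed affine spaces $\{X_F\theta_0=\mathbf 1\}$. Each $\Phi(\theta,\cdot)$ is a Schwartz function depending smoothly on $\theta$. Each $\mathcal P(\lambda)$ is defined by inequalities which are affine in $(x,\lambda)$ and free of $\theta$.

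By Fourier–Motzkin elimination, for small $\lambda>0$ the set $\mathcal P(\lambda)$ is, up to a null set, a fixed finite disjoint union of cells of the following kind. Each coordinate lies between two bounds which are infinite, or affine in $\lambda$ and the preceding coordinates. Rescale the finite intervals to $(0,1)$ and move the endpoints of the half-lines to zero. The new variable $u$ ranges over a fixed set. Both $x$ and the Jacobian are polynomials in $(u,\lambda)$, and $|u|\le C(1+|x|)$. We may therefore differentiate under the integral any number of times in $(\theta,\lambda)$, up to and including $\lambda=0$. □

**Lemma 5** *The matrix $G$ is positive definite, and (A4) holds.*

*Proof* *Step 1: nondegeneracy.* Put $\theta=\theta_0$ and $s=\theta_0^Tx$, and drop the subscripts. Let $q^-(\cdot,y)$ and $q^+(\cdot,y)$ be the densities of $\theta_0^TX$ on the events $Y<y$ and $Y>y$. Both $w$ and $a+xw$ depend on $x$ only through $s$. Differentiation gives

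$$\partial_sw=-q^-(s-1,y)-q^+(s+1,y),$$

$$\det D_xa=(-w)^{d-1}\zeta,\qquad \zeta=-w+q^-(s-1,y)-q^+(s+1,y).$$

By antisymmetry of $\sigma$, we have $\mathbb E[\theta_0^TX\,w(Z)]=-\theta_0^TD\Psi(\theta_0)=0$. The other two terms of $\mathbb E[\theta_0^TX\,\zeta(Z)]$ are integrals over the same pairs, namely those with $Y_1>Y_2$ and scores $s$ and $s-1$. The first has integrand $s$ and the second $s-1$. Their difference is the density at 1 of $\theta_0^TX_{12}$ on $Y_1>Y_2$. By (10),

$$\mathbb E[\theta_0^TX\,\zeta(Z)]=\theta_0^TH\theta_0>0.$$

At almost every zero of $w$ we have $\partial_sw=0$, so both densities vanish and $\zeta=0$. Consequently, with positive probability both $w(Z)\ne0$ and $\det D_xa(Z)\ne0$.

Use continuity in $(\theta,x)$ and countability of the balls with rational centres and radii. We find a ball $\mathcal D$, a set $E$ with $\mu(E)>0$, matrices $M(y)$ and $c_0>0$ with the following properties. For all $x,x'\in\mathcal D$, $y\in E$, $t\in\mathbb R^d$ and $\theta$ near $\theta_0$,

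$$\begin{gathered}p(x,y)\ge c_0,\qquad|w_\theta(x,y)|\ge c_0,\qquad|\theta^T(x-x')|<1,\\ |M(y)^Tt|\ge2c_0|t|,\qquad\|D_xa_\theta(x,y)-M(y)\|\le c_0 .\end{gathered}\tag{11}$$

In particular, $t^Ta(Z)$ is not almost surely zero when $t\ne0$. Hence $G=\mathbb E\,aa^T>0$.

*Step 2: conditional independence.* Fix $k$ and, without loss of generality, $\varepsilon\le1/6$. We have

$$\sqrt n\,t^TU_n(\theta)=\tau^T\sum_{i<j}X_{ji}\sigma_\theta(Z_i,Z_j),\qquad\tau=\frac{\sqrt n\,t}{n(n-1)},\qquad|\tau|\ge n^{\varepsilon-3/2}.$$

By (11), we can generate the sample by marking each index $i>k$ independently with a fixed positive probability. For a marked index, $Y_i\in E$ and $X_i$ is uniform on $\mathcal D$, independently of $Y_i$.

If $i$ and $j$ are both marked, then $\sigma_\theta(Z_i,Z_j)=\operatorname{sign}(Y_i-Y_j)$. Thus, given the marks, all responses and the unmarked features, the double sum is *additive* in the marked features. Its conditional characteristic function has modulus $\prod_{i\text{ marked}}\chi_i$, where

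$$\chi_i=\frac1{|\mathcal D|}\Big|\int_{\mathcal D}e^{\mathrm i\tau^T\Phi_i(x)}dx\Big|,\qquad\Phi_i(x)=\sum_{j\ne i}(X_j-x)\sigma_\theta((x,Y_i),Z_j).$$

Let $\mathcal D'$ be the concentric ball of half the radius. If $\mathcal D'+h\subset\mathcal D$, comparison with the average over $\mathcal D$ gives

$$\int_{\mathcal D'}\big|e^{\mathrm i\tau^T\Phi_i(x+h)}-e^{\mathrm i\tau^T\Phi_i(x)}\big|^2dx\le4|\mathcal D|(1-\chi_i^2).\tag{12}$$

We shall choose $h=h(\tau,Y_i)$ so that, outside an event of negligible probability,

$$cn^{\varepsilon-1/2}\le\big|\tau^T(\Phi_i(x+h)-\Phi_i(x))\big|\le1\tag{13}$$

on at least half of $\mathcal D'$. Then $\chi_i^2\le1-cn^{2\varepsilon-1}$ by (12). Outside a further event of negligible probability, at least $cn$ indices are marked. The product is then at most $\exp(-cn^{2\varepsilon})$, and (A4) follows.

*Step 3: choice of $h$.* Condition only on $i$ being marked and on $Y_i=y$. The other unfrozen observations retain their original law. Let $c_1>0$ be a small constant, which may depend on $k$.

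Suppose that $|\tau|\le n^{-1/3}$. Take $h$ in the direction of $M(y)^T\tau$, with length $\rho=c_1\min(1,(n|\tau|)^{-1})$. Then $n\rho\ge c_1n^{1/3}$. By (11),

$$c_0\rho|\tau|\le\tau^T\big(a_\theta(x+h,y)-a_\theta(x,y)\big)\le C\rho|\tau|.$$

The value $\sigma_\theta((x,y),Z_j)$ changes under the shift only if $X_j$ lies in one of two slabs of width at most $\rho$. Each unfrozen summand of $\Phi_i(x+h)-\Phi_i(x)$ therefore has $q$th absolute moment at most $C_q\rho$. By Rosenthal's inequality, their centred sum is $O(\sqrt{n\rho})$ in every $L^q$. The frozen summands contribute at most $k\rho$, whatever their values, except for $x$ in a set of volume $O(kc_1)$. For each other $x$, the middle term of (13) lies between $c_0n\rho|\tau|/2$ and $2Cn\rho|\tau|$, outside an event of negligible probability. Here $n\rho|\tau|=c_1\min(n|\tau|,1)$.

Suppose now that $|\tau|>n^{-1/3}$. Take $h$ in the direction of $\tau$, with length $\rho=c_1n^{-1}\min(1,|\tau|^{-1})$. Except for $x$ in a set of volume $O(n\rho)=O(c_1)$, none of the values $\sigma_\theta((x,y),Z_j)$ changes under the shift. For such $x$,

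$$\Phi_i(x+h)-\Phi_i(x)=-h\sum_{j\ne i}\sigma_\theta((x,y),Z_j).$$

By (11) and Hoeffding's inequality, for each fixed $x$ the last sum has modulus between $c_0n/2$ and $n$, outside an event of negligible probability. Here $n\rho|\tau|=c_1\min(|\tau|,1)\ge c_1n^{-1/3}$.

Choose $c_1$ so small that the upper bounds are at most 1 and the excluded sets have volume at most $|\mathcal D'|/4$. By Fubini's theorem and Markov's inequality, the set of $x$ where the concentration bound fails has volume above $|\mathcal D'|/4$ with negligible probability. This proves (13), uniformly in $\theta$, $z$ and $\tau$. □

*Proof (of Theorem 2)* Lemmas 4 and 5 allow us to use Lemma 3 and Proposition 1. It suffices to prove that, for each $M$ and all large $K$,

$$\mathbb P(\Theta_n\text{ is a single point})=1-O(n^{-M}).\tag{14}$$

Indeed, $\theta_n$ is then unique and equal to $\tilde\theta_n$ with probability $1-O(n^{-M})$.

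For two forests, $\theta_F-\theta_{F'}=P/(\det X_F\det X_{F'})$, where $P$ is a vector polynomial in at most $4d$ feature vectors. Up to relabelling there are finitely many such $P$. Suppose that $P\not\equiv0$. After a rotation, a nonzero component of $P$ has a constant leading coefficient in the first variable. Factoring it in that variable shows that $\{|P|\le\delta\}$ meets a centred ball of radius $r\ge1$ in volume at most $Cr^C\delta^c$. Since $X$ has a bounded density and a finite mean, taking $r$ to be a small power of $1/\delta$ gives

$$\mathbb P(0<|\theta_F-\theta_{F'}|\le\delta)\le C\delta^{c}.$$

There are $O(n^{4d})$ pairs of forests. So for large $M'$, distinct vertices are more than $n^{-M'}$ apart with probability $1-O(n^{-M})$.

On the event $\mathcal E_n$ of Lemma 3, each set of minimizers of $\Psi_n(\theta)-u^T\theta$, $|u|\le\eta$, is a nonempty compact polytope. Its extreme points are vertices, because near any other point $\Psi_n$ is affine along some line through it. Lemma 3, applied with $M'\ge M$, now gives (14). □

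*Proof (of Theorem 3)* Put

$$\hat\Omega=(\hat H,\hat G),\qquad\Omega(\theta)=\big(D^2\Psi(\theta),\ \mathbb Ea_\theta a_\theta^T\big),\qquad\Delta_n=\sqrt n\big(\hat\Omega(\theta_n)-\Omega(\theta_0)\big).$$

Then $T_n=\Gamma(\Omega(\theta_0)+\Delta_n/\sqrt n)\,\xi_n$, where $\Gamma(H,G)=(RH^{-1}GH^{-1}R^T)^{-1/2}R$ is smooth near $\Omega(\theta_0)$. The matrix $\Gamma_0=\Gamma(\Omega(\theta_0))$ satisfies $\Gamma_0\Sigma\Gamma_0^T=I$.

*Step 1: linearization of $\Delta_n$.* We claim that there is a centred function $\ell$, of polynomial growth in $x$, such that for each $q\ge2$ and $k\le2d$, uniformly in $\theta\in B_n$,

$$\mathbb E_z\Big|\sqrt n\big(\hat\Omega(\theta)-\Omega(\theta)\big)-n^{-1/2}\sum_i\ell(Z_i)\Big|^q\le\beta(z)n^{-q/4}.\tag{15}$$

The matrix $\hat H$ is a U-statistic of order two, with mean $D^2\Psi(\theta)+O(b^2)$ by (10). Up to $O(1/n)$ in $L^q$, the matrix $\hat G$ is a U-statistic of order three with mean $\mathbb Ea_\theta a_\theta^T$. Both kernels depend on the features only through differences. The substitution $x'=x+L_\theta^{-1}x''$ shows that their first Hoeffding projections lie within $C(1+|x|)^C(|\theta-\theta_0|+b)$ of their limits at $\theta=\theta_0$, $b=0$. These limits, multiplied by the orders of the kernels, define $\ell$. By Rosenthal's inequality, replacing the projections by their limits costs $O(n^{-1/4})$ in $L^q$. The higher projections contribute $O(n^{-1/2})$ to $\sqrt n\hat G$.

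For the degenerate part of $\hat H$ we use the following inequality for a symmetric, completely degenerate kernel $h$ (Giné et al. 2000, Sect. 2, combined with decoupling):

$$\mathbb E\Big|\sum_{i\ne j}h(Z_i,Z_j)\Big|^q\le C_q\Big[n^q(\mathbb Eh^2)^{q/2}+n^{1+q/2}\,\mathbb E\big(\mathbb E[h^2|Z_1]\big)^{q/2}+n^2\,\mathbb E|h|^q\Big].$$

In our case $\mathbb E[h^2|Z_1]\le C(1+|X_1|)^C/b$ and $\mathbb E|h|^q\le Cb^{1-q}$. The right side is $O(n^qb^{-q/2})$, so the contribution to $\sqrt n\hat H$ is $O((nb)^{-1/2})=O(n^{-1/4})$ in $L^q$.

Finally, the terms containing a frozen index contribute at most $\beta(z)n^{-1/2}$ in $L^q$. For $\hat G$ this follows by counting them. For $\hat H$, Rosenthal's inequality bounds the sum of kernel values along one frozen index by $\beta(z)(n+\sqrt{n/b}+1/b)$. This proves (15).

Since $\kappa_\eta\le Cn^{Kd}$, formulas (5), (3) and (15) show that the expression under the modulus in (15), evaluated at $\tilde\theta_n\in B_n$, exceeds $n^{-1/8}$ with probability $O(n^{Kd-q/8})$. Choose first $K$ according to (14), and then $q$. By Theorem 2, $\mathbb P(|\xi_n|>n^\varepsilon)$ is negligible for each $\varepsilon>0$. Hence, outside an event of negligible probability,

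$$\Delta_n=n^{-1/2}\sum_i\ell(Z_i)+D\Omega(\theta_0)\xi_n+O(n^{-1/8}).\tag{16}$$

In particular, $\mathbb P(|\Delta_n|>n^\varepsilon)$ is negligible for each $\varepsilon>0$. The proof of (1) gives $\xi_n=-\sqrt nH^{-1}U_n(\theta_0)+o_P(1)$; see also Bose (1998). By (16), $(\xi_n,\Delta_n)$ has a centred Gaussian limit.

*Step 2: expansion of the characteristic function.* A monomial $\Delta_n^\gamma$ is a finite linear combination of U-statistics of the kind in Lemma 4, evaluated at $(\theta_n,n^{-1/2})$. The coefficients are rational functions of $\sqrt n$. Moreover, $|\Delta_n|\le C(n+\sum_i|X_i|^2)$. Proposition 1 and (14) therefore give an expansion of any length, in total variation, for the signed measure

$$S\mapsto\mathbb E\big[\Delta_n^\gamma\,\mathbb I(\theta_n\in B_n,\ \xi_n\in S)\big].\tag{17}$$

Its terms are integer powers of $n^{-1/2}$ times polynomials times $\varphi_\Sigma$. By Step 1, (17) has total variation $o(\sqrt n)$, so no positive power of $\sqrt n$ occurs. The measure is carried by $|\xi|\le n^{1/4}$, so polynomial factors in $\xi$ can be absorbed by lengthening the expansion. In particular, all moments of $(\xi_n,\Delta_n)$ on the event $\theta_n\in B_n$ are bounded.

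On the event $\{\theta_n\in B_n,\ |\Delta_n|\le n^{1/4}\}$, expand $\exp(it^T\Gamma(\Omega(\theta_0)+\delta\Delta_n)\xi_n)$ in powers of $\delta=n^{-1/2}$, to an order $J'$. Each coefficient is $e^{it^T\Gamma_0\xi_n}$ times a polynomial in $(t,\xi_n,\Delta_n)$. The remainder is at most $C\delta^{J'+1}[(1+|t||\xi_n|)(1+|\Delta_n|)]^{J'+1}$. Take expectations and use the expansions of (17). For all $t\in\mathbb R^l$ we obtain

$$\mathbb Ee^{it^TT_n}=e^{-|t|^2/2}\Big(1+\sum_{j=1}^{J'}n^{-j/2}r_j(t)\Big)+O\Big(\big((1+|t|)/\sqrt n\big)^{J'+1}\Big),\tag{18}$$

with polynomials $r_j$. If $(\xi,\Delta)$ is the Gaussian limit from Step 1, then

$$e^{-|t|^2/2}r_1(t)=\mathbb E\Big[e^{it^T\Gamma_0\xi}\big(p_1(\xi)+it^TD\Gamma[\Delta]\,\xi\big)\Big],$$

where $D\Gamma$ is taken at $\Omega(\theta_0)$. The polynomial $p_1$ is odd and the law of $(\xi,\Delta)$ is symmetric, so $r_1$ is odd. Define $q_j\varphi_I$ as the inverse Fourier transform of $r_je^{-|t|^2/2}$. Then $q_1$ is odd.

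*Step 3: large frequencies.* Take a smooth function with values in $[0,1]$, equal to 1 near $(\theta_0,\Omega(\theta_0))$ and supported in a small neighbourhood of this point. Let $\chi$ be its value at $(\theta_n,\hat\Omega(\theta_n))$ if $\Psi_n$ has a unique minimizer, and let $\chi=0$ otherwise. Then $\mathbb E(1-\chi)$ is negligible. We show that for every $q$, uniformly in large $n$ and $|t|\ge1$,

$$\big|\mathbb E\,\chi e^{it^TT_n}\big|\le C_q|t|^{-q}.\tag{19}$$

Put $v=\Sigma\Gamma_0^Tt/|t|$ and $L(\lambda)=L_{\theta_0+\lambda v/\sqrt n}$ for $|\lambda|\le1$. Replacing every $X_i$ by $LX_i$ preserves uniqueness of the minimizer. It transforms $(\theta_n,\hat H,\hat G)$ into $(L^{-T}\theta_n,L\hat HL^T,L\hat GL^T)$. Denote the transformed values of $\chi$ and $T_n$ by $\chi(\lambda)$ and $T(\lambda)$.

Unless $\chi(\cdot)\equiv0$, both are smooth functions of $\lambda$. Their derivatives of each positive order are bounded uniformly in the sample and in large $n$. If the neighbourhood is small enough, then $|T'(\lambda)+\Gamma_0v|\le1/2$. As $\Gamma_0v=t/|t|$, we get $|t^TT'(\lambda)|\ge|t|/2$.

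Let $p_\lambda(x,y)=|\det L(\lambda)|\,p(L(\lambda)x,y)$. A change of variables gives, for each $\lambda$,

$$\mathbb E\,\chi e^{it^TT_n}=\int\chi(\lambda)e^{it^TT(\lambda)}p_\lambda^{\otimes n},$$

where the integral is with respect to $(dx\,\mu(dy))^{\otimes n}$. Average over $\lambda$ with a smooth density supported in $(-1,1)$, and integrate by parts $q$ times in $\lambda$. This proves (19), provided that

$$\|\partial_\lambda^jp_\lambda^{\otimes n}\|_1\le C_j\qquad\text{for all }j.\tag{20}$$

By (B), $\|\partial_\lambda^jp_\lambda\|_1\le C_jn^{-j/2}$. We also need a bound on the Fisher information. Let $M$ be the supremum of $\|D^2_xp(\cdot,y)\|$ on the unit ball around $x$. Nonnegativity gives $0\le p-a|D_xp|+a^2M/2$ for $0\le a\le1$. The choice $a=|D_xp|/(M+|D_xp|)$ yields Glaeser's inequality in the form $|D_xp|^2\le2p\,(M+|D_xp|)$. Together with (B), it shows that $\partial_\lambda p_\lambda$ vanishes where $p_\lambda$ does, and that the centred score $\partial_\lambda p_\lambda/p_\lambda$ has variance $O(1/n)$.

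Apply Leibniz's rule to $p_\lambda^{\otimes n}$, and group the terms by the set of factors differentiated at least twice. There are at most $n^r$ such sets of size $r$, and their factors have total $L^1$ norm $O(n^{-r})$. The remaining factors sum to a constant times their product density times an elementary symmetric polynomial, of degree at most $j$, in independent centred scores. By orthogonality, this polynomial has a bounded $L^2$ norm. This proves (20).

*Step 4: inversion.* By (19), the measure $S\mapsto\mathbb E[\chi\,\mathbb I(T_n\in S)]$ has a density. Use (18) for $|t|\le n^{1/4}$ and (19) for larger $|t|$. The density then differs from $(1+\sum_{j\le J'}n^{-j/2}q_j)\varphi_I$ by $O(n^{(l-J'-1)/4})$, uniformly on $\mathbb R^l$. The measure is carried by a ball of radius $C\sqrt n$, outside which the Gaussian terms have negligible mass. So the distance in total variation is $O(n^{(3l-J'-1)/4})$. Choose $J'\ge2J+3l+1$, drop the terms with $j>J$, and recall that $\mathbb E(1-\chi)$ is negligible. □
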